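# The Exact Price of Making Submodular Rewards Markovian

Claude

*Autonomous unpublished manuscript*

## Abstract

In submodular reinforcement learning (RL), the return of an episode is a monotone submodular function of the visited states. The known logarithmic approximation for stochastic dynamics needs the transition model and enumerates the states. The policy gradient methods used in practice need neither, but have no guarantee on general instances. We show how ordinary model-free RL can attain the logarithmic ratio.

Suppose the agent remembers $m$ states of a trajectory of length $H$, and let $\ell$ be the least integer with $\binom{m+\ell}{m}>H$. We give a signal, computed from the agent's own episode, whose conditional mean is a Markovian reward on the remembered states. This reward dominates the objective on every trajectory and overestimates the current policy by a factor of at most $\ell$. For every $m$ and $H$, no reward on $m$ remembered states achieves a smaller factor.

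As a result, an actor-critic method with $O(\log H)$ remembered states is an $O(\log H)$-approximation in every submodular MDP, at a rate independent of the number of states. The reduction also yields guarantees under function approximation, and $\sqrt K$ approximate regret over $K$ episodes with adversarial rewards and unknown dynamics. In contrast, following the exact gradient of the objective can lose a factor of $H/(m+3)$.

## 1 Introduction

Most of reinforcement learning rests on the return being a sum of rewards attached to states. Coverage, experiment design and informative path planning break this premise, because an observation is worth less once similar ones have been made. Prajapat, Mutný, Zeilinger and Krause (2024) model such tasks by submodular MDPs. They show that a constant approximation ratio is out of reach, and propose SubPO, which ascends an unbiased estimate of the gradient of the objective. SubPO performs well in experiments, but their analysis covers only bandit-like dynamics and rewards of bounded curvature.

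Rohwedder and Zenklusen (2026) have since obtained an $O(\log H)$-approximation for general dynamics. Their method solves a linear program over tuples of states, using known transition probabilities. It does not say whether an agent that learns from rollouts, with function approximators for its policy and values, can do as well. Such an agent could keep its entire history, but its input space would then be exponential in $H$. We ask what it has to remember and which signal it should learn from.

**First,** we show that the true gradient is the wrong signal. Whichever $m$ states the policy remembers, there is a coverage instance on which exact policy gradient stays a factor $H/(m+3)$ from optimal forever (Section 3).

**Second,** we determine exactly how well a Markovian reward on $m$ remembered states can stand in for a submodular one. The optimal factor is

$$\ell(H,m)=\min\Big\{\ell\ge 1:\ \binom{m+\ell}{m}>H\Big\}.$$

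It is attained by the conditional mean of a quantity that the agent observes: the marginal gain of a recent block of its trajectory (Sections 3 and 4).

**Third,** we obtain an actor-critic method, SubAC, with ratio $\ell(H,m)$ against the best history-dependent policy. Its iteration count does not depend on the number of states. Under realizability and noise assumptions, neither does its sample complexity (Section 5).

**Lastly,** we prove $\widetilde O(\sqrt K)$ approximate regret when the rewards change adversarially, the transitions are unknown, and only the marginal gains along the played trajectory are observed (Section 5).

## 2 Submodular RL with Limited Memory: Preliminaries and Problem Statement

**Submodular MDP.** Let $\mathcal V$ be finite or countable, and let $\mathcal A$ be a finite set of at least two actions. States are pairs $s_h=(h,v_h)$ with $0\le h\le H$ and $v_h\in\mathcal V$, and they evolve by a kernel $P(s_{h+1}\mid s_h,a_h)$. The state $s_0$ is fixed and carries no reward. A random start can be modelled by one extra step.

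A submodular MDP (SMDP) adds a monotone submodular function $F$ on sets of states, with $F(\emptyset)=0$. Writing $F(X\mid Y)=F(X\cup Y)-F(Y)$, we have

$$0\le F(X\mid Y)\le F(X\mid Y')\qquad\text{whenever }Y'\subseteq Y. \tag{1}$$

Let $\tau_{1:h}=\{s_1,\dots,s_h\}$ and $\tau=\tau_{1:H}$. A trajectory is *feasible* if some policy generates it with positive probability. We assume that $F$ is bounded on feasible trajectories. A policy $\sigma$ may be randomized and may depend on the whole history. Its value is $J(\sigma)=\mathbb E_\sigma F(\tau)$, and $\mathrm{OPT}=\sup_\sigma J(\sigma)$.

**Policies with limited memory.** A *schedule* $M$ is a sequence of sets of times with

$$M_0=\emptyset,\qquad h\in M_h\subseteq M_{h-1}\cup\{h\}\quad(1\le h\le H).$$

Its *width* is $\max_h|M_h|$. The *memory state* is $z_h=(h,(s_u)_{u\in M_h})$, and an *$M$-policy* has the form $\pi(a_h\mid z_h)$. It has *full support* if all its action probabilities are positive. Markovian policies have width one, and policies that read the last $m$ states have width $m$.

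The memory state $z_{h+1}$ is a function of $z_h$ and $s_{h+1}$, so memory states form a controlled Markov process. Under an $M$-policy, $\tau_{1:h}$ is conditionally independent of $(a_h,s_{h+1},\dots,s_H)$ given $z_h$.

**Problem statement.** For a function $r$ of the memory state, let

$$L_r(\sigma)=\mathbb E_\sigma\sum_{h=1}^H r(z_h).$$

Maximizing $L_r$ is a standard RL problem. We want it to serve as a proxy for $J$.

**Definition 1.** A function $r$ is an *$\alpha$-surrogate at $\pi$* if $L_r(\sigma)\ge J(\sigma)$ for every policy $\sigma$, and $L_r(\pi)\le\alpha J(\pi)$. A schedule $M$ is *$\alpha$-linearizable* if, in every SMDP, every full-support $M$-policy has an $\alpha$-surrogate.

If $r$ is an $\alpha$-surrogate at $\pi$, then

$$J(\sigma)-\alpha J(\pi)\le L_r(\sigma)-L_r(\pi)\qquad\text{for all }\sigma. \tag{2}$$

In particular, a policy that is $\varepsilon$-optimal for its own surrogate has value at least $(\mathrm{OPT}-\varepsilon)/\alpha$, however it was found. We seek the smallest $\alpha$ for each width, and a surrogate that can be learned from experience.

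## 3 Submodular RL with Limited Memory: Theoretical Limits

We first consider methods that ascend $J$ itself. We grant them exact gradients and a separate parameter for each pair $(z,a)$.

**Theorem 1.** *For every schedule $M$ of width $m$ there is an SMDP with $|\mathcal V|=4$, $|\mathcal A|=O(H^6)$, a weighted coverage reward and $\mathrm{OPT}\ge H$, on which the following holds. Start from the uniform $M$-policy and run projected gradient ascent, softmax policy gradient or natural policy gradient on $J$, with any positive step sizes. Then every iterate has value at most $m+3$.*

The proof is in Appendix A. In the instance, the agent's usual continuation covers everything that it remembers having collected, so collecting more never appears to help. A single change of action is always harmful, although many changes together would be very valuable.

We next bound what any surrogate can achieve.

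**Theorem 2.** *If a schedule of width $m$ is $\alpha$-linearizable, then $\alpha\ge\ell(H,m)$. If surrogates may also depend on the current action, then $\alpha\ge\frac13\sqrt{\ell(H,m)}$.*

The proof is in Appendix B. It constructs two policies whose memory states have the same distribution at every time but whose values differ. No computational assumption is involved.

Since $\binom{m+\ell}{m}\le\min\{(\ell+1)^m,(m+1)^\ell\}$, both versions have the same two consequences. A polylogarithmic factor requires $m=\Omega(\log H/\log\log H)$, and a constant factor requires $m=H^{\Omega(1)}$.

## 4 General Algorithm: Submodular Actor-Critic (SubAC)

**Checkpoint trees.** A *checkpoint tree* is a tree on $\{0,\dots,H\}$, rooted at $0$, in which the parent $p(h)$ of each $h\ge1$ is either $h-1$ or an ancestor of $h-1$. It defines the schedule

$$M_h=M_{p(h)}\cup\{h\},$$

whose width is the depth of the tree. The *block* of $h$ is the interval $(p(h),h]$. The *load* of the tree is the largest number of blocks that contain a common time.

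For a simple example, let $p(h)$ be $h$ with its lowest nonzero binary digit cleared. Width and load are then both at most $1+\log_2H$. A binomial tree gives the best trade-off.

**Proposition 1.** *For all $H,m\ge1$ there is a checkpoint tree of width at most $m$ and load at most $\ell(H,m)$.*

**Surrogate reward.** At time $h$ the agent records the marginal gain of the whole block,

$$R_h=F(\tau_{1:h})-F(\tau_{1:p(h)}),\qquad R_0=0.$$

This is a sum of one-step gains that it has already observed. For a full-support $M$-policy $\pi$ and a reachable memory state $z$ at time $h$, define

$$r^\pi(z)=\mathbb E_\pi[R_h\mid z_h=z]. \tag{3}$$

**Theorem 3.** *Let $M$ be the schedule of a checkpoint tree of load at most $\ell$. In every SMDP, every full-support $M$-policy $\pi$ satisfies*

$$\sum_{h=1}^H r^\pi(z_h)\ge F(\tau)\ \text{ on every feasible trajectory},\qquad\text{and}\qquad L_{r^\pi}(\pi)\le\ell\,J(\pi).$$

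*Hence, by Proposition 1 and Theorem 2, the least $\alpha$ for which some schedule of width at most $m$ is $\alpha$-linearizable is exactly $\ell(H,m)$.*

The proofs are in Appendix C. For the first inequality we attach to each memory state of the trajectory a history that $\pi$ might have used to reach it. These histories can be chosen nested along the tree, and their union contains the trajectory. The table shows the resulting trade-off.

| Remembered states $m$ | Factor $\ell(H,m)$ |
|---|---|
| $1$ | $H$ |
| a constant | $\Theta(H^{1/m})$ |
| $\lceil\log_2(H+1)\rceil$ | at most $\lceil\log_2(H+1)\rceil$ |
| $\lceil\log^2H\rceil$ | $\Theta(\log H/\log\log H)$ |
| $\lceil\sqrt{2H}\rceil$ | at most $2$ |
| $H$ | $1$ |

**Critic.** Let $Q^\pi$ and $V^\pi$ be the value functions of $\pi$ for the additive reward $r^\pi$. They are the unique solution of the one-step temporal-difference equations

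$$Q^\pi(z,a)=\mathbb E_\pi\big[R_h+V^\pi(z_{h+1})\mid z_h=z,\ a_h=a\big],\qquad V^\pi(z)=\sum_a\pi(a\mid z)\,Q^\pi(z,a), \tag{4}$$

with $V^\pi=r^\pi$ at time $H$. Note that $R_h$ is averaged given $z_h$ *before* it is passed to earlier times. A Monte Carlo sum of the raw gains would estimate a different quantity.

**Algorithm.** SubAC combines this critic with the natural policy gradient update.

> **Algorithm 1 (SubAC).** Input: a checkpoint tree, a number of iterations $K$ and a step size $\eta$. Let $\pi_1$ be uniform. For $k=1,\dots,K$:
> 1. Roll out $\pi_k$ and fit $\widehat r_k$ to the pairs $(z_h,R_h)$.
> 2. Fit $\widehat Q_k$ to the action values of $\pi_k$ for the additive reward $\widehat r_k$.
> 3. Set $\pi_{k+1}(a\mid z)\propto\pi_k(a\mid z)\exp\big(\eta\,\widehat Q_k(z,a)\big)$.

The algorithm uses no transition model and no resets to intermediate states. It evaluates $F$ only on prefixes of its own episodes.

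## 5 Provable Guarantees

In this section $F\le1$ on feasible trajectories, $M$ comes from Proposition 1, and $\ell=\ell(H,m)$.

**General SMDPs.** We allow the reward to change between iterations. Let $F_k$ be the reward in iteration $k$, with objective $J_k$, and let $Q_k$ solve (4) for $\pi_k$ and $F_k$. The critic's error along a policy $\sigma$ is

$$e_k(\sigma)=\mathbb E_\sigma\sum_{h<H}\max_a\big|\widehat Q_k(z_h,a)-Q_k(z_h,a)\big|.$$

**Theorem 4.** *Run SubAC with any critics taking values in $[0,H]$ and with $\eta=H^{-1}\sqrt{8\ln|\mathcal A|/K}$. For all monotone submodular $F_1,\dots,F_K$ and every policy $\sigma$,*

$$\ell\sum_{k=1}^KJ_k(\pi_k)\ \ge\ \sum_{k=1}^KJ_k(\sigma)-H^2\sqrt{\tfrac12K\ln|\mathcal A|}-2\sum_{k=1}^Ke_k(\sigma).$$

For a fixed reward and exact critics, $O(H^4\ln|\mathcal A|/\varepsilon^2)$ iterations therefore give an average value of at least $(\mathrm{OPT}-\varepsilon)/\ell$. There is no assumption on the dynamics or the curvature. At $m=H$ this is the standard guarantee on the space of full histories. The point of the theorem is that $m$ can be logarithmic, which matters when the critic has to be learned.

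**Function approximation.** The next result permits infinitely many states.

**Corollary 1.** *Fix $F$ and assume the following.*

1. *$P(\cdot\mid s,a)\le C\,P(\cdot\mid s',a')$ for all states $s,s'$ at the same time and all actions $a,a'$.*
2. *A finite class $\mathcal G$ of $[0,H]$-valued functions is given. For every full-support $M$-policy $\pi$, time $h$ and action $a$, each of $r^\pi$ and $Q^\pi(\cdot,a)$ at time $h$ is uniformly within $\varepsilon_0$ of a member of $\mathcal G$.*

*Then SubAC with least-squares fits over $\mathcal G$ uses $\mathrm{poly}\big(H,|\mathcal A|,C^m,1/\varepsilon,\ln(|\mathcal G|/\delta)\big)$ episodes and, with probability at least $1-\delta$, satisfies*

$$\frac1K\sum_{k=1}^KJ(\pi_k)\ge\frac1\ell\Big(\mathrm{OPT}-\varepsilon-6H^2\sqrt{|\mathcal A|}\,C^m\varepsilon_0\Big).$$

Both results are proved in Appendix D.

**Unknown dynamics and adversarial rewards.** For finite $\mathcal V$, explicit exploration removes both assumptions. We replace the natural policy gradient update by mirror descent on occupancy measures.

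**Theorem 5.** *Let $\mathcal V$ be finite, and let $P$ and a sequence of monotone submodular rewards $F_1,\dots,F_K$ be fixed and unknown. In episode $k$ the learner sees only its trajectory $\tau^k$ and the values of $F_k$ on its prefixes. There is a learner with*

$$\ell\;\mathbb E\sum_{k=1}^KF_k(\tau^k)\ \ge\ \max_\sigma\sum_{k=1}^KJ_k(\sigma)-O\Big(H^2|\mathcal V|^{m+1}\sqrt{|\mathcal A|K\iota}\Big),$$

*where $\iota=\ln(4H|\mathcal V||\mathcal A|K^2)$. It solves only convex programs of size polynomial in $|\mathcal V|^m$, $|\mathcal A|$, $H$ and $K$.*

The proof is in Appendix E. The bounds are polynomial for ratio $O(H^\gamma)$ with any fixed $\gamma>0$, and quasi-polynomial for ratio $O(\log H/\log\log H)$.

## 6 Related Work

**Submodular MDPs.** Wang et al. (2020) give an $O(H)$-approximation for planning. Prajapat et al. (2024) and De Santi et al. (2024) study gradient and semi-gradient methods, with ratios that depend on curvature.

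The closest work is that of Rohwedder and Zenklusen (2026). For a known model of size $n$, they compute an $O(\log H)$-approximate policy that reads $O(\log H)$ past vertices, in time $n^{O(\log H)}$. For $H=d^r$, their Lemma 5 recursively builds a random linear upper bound from paths conditioned on their endpoints, with loss $(d-1)(r+1)$. The idea of covering a trajectory by such conditioned paths, on which Theorem 3 rests, appears there first.

We add the closed form (3), which makes the bound observable and thereby permits model-free and online learning. We also prove the bound for arbitrary checkpoint trees, which allows factors below $\log_2H$, and we give the exact converse. To our knowledge, Theorems 4 and 5 are the first logarithmic guarantees in general SMDPs for an actor-critic method and for adversarial rewards.

**Submodular maximization.** With deterministic dynamics, planning is submodular orienteering. Chekuri and Pál (2005) obtain a logarithmic ratio in quasi-polynomial time. In polynomial time, Rohwedder (2026) obtains a subpolynomial ratio and Belgi and Nutov (2026) a logarithmic one. We do not improve these running times. Online maximization under a budget was studied by Streeter and Golovin (2008). Pedramfar and Aggarwal (2024) use inequalities like (2) to reduce continuous submodular problems to online linear ones.

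**Convex RL.** Mutti et al. (2022) stress that a function of the occupancy measure need not capture the expected utility of a single trajectory. Our results quantify this gap for submodular utilities. The quantity $\inf_\pi L_{r^\pi}$ is concave in the occupancy of memory states and lies between $J$ and $\ell J$ on full-support $M$-policies. The proof of Theorem 2 gives policies with equal occupancy whose values differ by $\ell$.

**Techniques.** Binomial trade-offs of this kind appear in dynamic data structures (Bentley and Saxe, 1980) and in checkpointing (Griewank, 1992). Singh et al. (1994) observed that temporal-difference learning on a partial state solves an averaged MDP. Given (2), Appendix D follows Even-Dar et al. (2009) and Agarwal et al. (2021). Appendix E adapts Rosenberg and Mansour (2019) and Jin et al. (2020).

## 7 Conclusion

With $m$ remembered states, submodular RL reduces to additive RL at a price of exactly $\ell(H,m)$. Logarithmic memory gives a model-free method with a logarithmic ratio, whereas the true gradient can fail until the memory is nearly linear in $H$.

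Theorem 2 restricts surrogates, not the existence of good small-memory policies, and it leaves a quadratic gap for action-dependent surrogates. At a logarithmic ratio our sample and regret bounds are quasi-polynomial. Whether the adversarial bound can be made polynomial remains open. We have not evaluated SubAC empirically.

# Appendix

## A Failure of the Exact Gradient: Proof of Theorem 1

**Dynamics.** Let $\delta=1/(20H^2)$ and $\mathcal V=\{\mathsf{idle},\mathsf{busy},\mathsf{exit},\mathsf{done}\}$. Call $\mathsf{idle}$ and $\mathsf{busy}$ *live*, and start in $\mathsf{idle}$. There are $\delta^{-3}$ actions. One is *work*, and the rest are identical copies of *quit*.

- From a live state, work leads to $\mathsf{busy}$.
- From a live state, quit leads to $\mathsf{busy}$ with probability $\delta^2$, to $\mathsf{idle}$ with probability $\delta$, and to $\mathsf{exit}$ otherwise.
- From $\mathsf{exit}$ or $\mathsf{done}$, every action leads to $\mathsf{done}$.

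**Reward.** There are items $1,\dots,H$ of weight one, and $(h,\mathsf{busy})$ covers item $h$. Put

$$c_h=m+1+\frac{H+1-h}{H}\quad(1\le h\le H+1),\qquad D_1=\emptyset,\qquad D_h=M_{h-2}\cup\{h-1\}\quad(h\ge2).$$

The state $(h,\mathsf{exit})$ covers the items in $D_h$ and a private item of weight $c_h-|D_h|\ge0$, for a total weight of $c_h$. Other states cover nothing. Always working earns $H$, and no trajectory earns more than $H+m+2\le4H$.

**Cautious policies.** Call an $M$-policy *cautious* if it works with probability at most $\delta^3$ whenever the current state is live. The uniform policy is cautious. Under a cautious policy, after any history ending in a live state, the next state satisfies

$$\Pr[\mathsf{busy}]\in[\delta^2,(1+\delta)\delta^2],\qquad\Pr[\mathsf{idle}]\in\Big[\frac{\delta}{1+\delta},\delta\Big],\qquad\Pr[\mathsf{exit}]\ge1-2\delta. \tag{5}$$

Applying this at time $0$ shows that a cautious policy has value at most $c_1+8H\delta\le m+3$. It remains to show that the updates preserve caution.

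**Work is always the worse action.** Fix a cautious $\pi$ and a reachable memory state $z$ at time $h<H$ whose current state is live. All earlier states are then live too. Let $B\subseteq\{1,\dots,h\}$ be the random set of busy times.

Fix $u\in\{1,\dots,h\}\setminus M_h$. Changing $s_u$ from $\mathsf{busy}$ to $\mathsf{idle}$ is an injection between state sequences consistent with $z$. By (5), the ratio of the old probability to the new one is at most $\delta(1+\delta)^2$ at step $u$, and at most $1+\delta$ at each later step. Hence $\Pr[u\in B\mid z_h=z]\le\delta(1+\delta)^{H+1}\le2\delta$, and

$$\mathbb E\big[\,|B\setminus M_h|\ \big|\ z_h=z\big]\le2H\delta.$$

Let $G(z,a)$ be the expectation of $F(\tau)$ given $z_h=z$, when $a$ is played at time $h$ and $\pi$ is followed at all other times. Since $c_{h+1}\le3H$,

$$G(z,\text{quit})\ge(1-2\delta)\,c_{h+1}\ge c_{h+1}-6H\delta.$$

Now suppose the agent works. If $h\le H-2$, it exits at time $h+2$ with probability at least $1-2\delta$, whatever its past. In that event it earns $c_{h+2}+|B\setminus M_h|$, because $D_{h+2}=M_h\cup\{h+1\}$. If $h=H-1$, it earns $|B|+1\le c_{H+1}+|B\setminus M_h|$. In both cases,

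$$G(z,\text{work})\le c_{h+2}+2H\delta+8H\delta.$$

Therefore $G(z,\text{work})-G(z,\text{quit})\le-1/H+16H\delta<0$.

**The updates.** Write $d(z)=\Pr_\pi[z_h=z]$, so that $\partial J/\partial\pi(a\mid z)=d(z)G(z,a)$. Let $\bar G(z)=\sum_a\pi(a\mid z)G(z,a)$. By symmetry, all three methods keep the copies of quit equally likely.

Projected gradient ascent with step size $\eta$ replaces the work probability $x$ at $z$ by

$$\max\big\{0,\ x+\eta(1-\delta^3)\,d(z)\,\big(G(z,\text{work})-G(z,\text{quit})\big)\big\}\le x.$$

Softmax policy gradient adds $\eta\,d(z)\pi(a\mid z)(G(z,a)-\bar G(z))$ to the logit of $a$. Natural policy gradient adds $\eta(G(z,a)-\bar G(z))$, up to a common shift. Both increments are negative for work and positive for quit. So the work probability never increases, and every iterate is cautious. ∎

## B Lower Bound for Surrogates: Proof of Theorem 2

**Lemma 1.** *Consider a finite rooted tree whose nodes are integers, with each parent larger than its children. Say that the edge from $u$ to its parent $u'$ covers $[u,u')$. If the depth is at most $d$ and every integer is covered by at most $m$ edges, then the tree has at most $\binom{m+d}{m}$ nodes.*

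*Proof.* We use induction on $m$. For $m=0$ there are no edges. For $m\ge1$, the path from the smallest node to the root covers every integer that any edge covers. Delete the edges of this path. Each remaining component covers every integer at most $m-1$ times. The component rooted at the path node of depth $i$ has depth at most $d-i$. The number of nodes is thus at most $\sum_{i=0}^d\binom{m-1+d-i}{m-1}=\binom{m+d}{m}$. ∎

**A chain of times.** Let $\ell=\ell(H,m)$ and put $M_{H+1}=\emptyset$. For $1\le u\le H$, let $\nu(u)$ be the first $h>u$ with $u\notin M_h$. Then $u\in M_h$ exactly when $u\le h<\nu(u)$.

The map $\nu$ is the parent map of a tree on $\{1,\dots,H+1\}$ that covers each integer at most $m$ times. By Lemma 1 its depth is at least $\ell$. So there are times $u_1<\dots<u_\ell\le H$ with $u_{i+1}=\nu(u_i)$. Each $M_h$ contains at most one of them, and $u_i\in M_{u_{i+1}-1}$.

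**The instance.** Let $\mathcal V=\mathcal A=\mathbb Z_\ell\cup\{\bot\}$, and let the action determine the next state. Let $F$ count the distinct labels in $\mathbb Z_\ell$ that are visited. Each policy below visits a label $x_i$ at time $u_i$ and $\bot$ at all other times, with $x_1$ uniform.

- The policy $\sigma$ draws one uniform sign $\xi$ and sets $x_{i+1}=x_i+\xi$. Its value is $\ell$.
- The policy $\pi$ sets $x_{i+1}=x_i$. Its value is $1$.
- The policy $\pi'$ sets $x_{i+1}=x_i\pm1$ with fresh uniform signs.

By the reflection principle, the expected maximum of an $n$-step simple random walk is at most $\sqrt n$. Hence $J(\pi')\le1+2\sqrt{\ell-1}\le3\sqrt\ell$.

Both $\pi$ and $\pi'$ are $M$-policies, because $u_i\in M_{u_{i+1}-1}$. Each $z_h$ contains at most one $x_i$, which is uniform, so $z_h$ has the same law under $\sigma$ and $\pi$. Each pair $(z_h,a_h)$ contains either at most one label or two consecutive labels, so it has the same law under $\sigma$ and $\pi'$.

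An $\alpha$-surrogate $r$ at $\pi$ therefore gives

$$\ell=J(\sigma)\le L_r(\sigma)=L_r(\pi)\le\alpha J(\pi)=\alpha.$$

In the same way, an action-dependent $\alpha$-surrogate at $\pi'$ gives $\ell\le3\alpha\sqrt\ell$.

**Full support.** Definition 1 concerns full-support policies, so we perturb the example. For any policy $\rho$, the $M$-policy $\bar\rho(a\mid z)=\Pr_\rho[a_h=a\mid z_h=z]$ gives each $(z_h,a_h)$ the same law as $\rho$ does. This follows by induction on $h$.

For $0<\lambda<1$, let $\rho_\lambda$ follow the uniform policy for the entire episode with probability $\lambda$, and follow $\rho$ otherwise. Then $\overline{\pi_\lambda}$ has full support, and its memory states have the same laws as those of $\sigma_\lambda$. So $J(\sigma_\lambda)\le\alpha J(\overline{\pi_\lambda})$.

As $\lambda\to0$, the policy $\overline{\pi_\lambda}$ converges to $\pi$ at every memory state that $\pi$ reaches. Hence $J(\overline{\pi_\lambda})\to J(\pi)$, while $J(\sigma_\lambda)\to\ell$. The same argument applies to $\pi'$. ∎

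## C The Surrogate Reward: Proofs of Proposition 1 and Theorem 3

**Proof of Proposition 1.** Let $T(0,\ell)$ be a single node. For $m\ge1$, let $T(m,\ell)$ have a root with $\ell$ ordered children, where the $i$-th child is the root of a copy of $T(m-1,i)$. Number the nodes in preorder, starting from $0$. Then the parent of $h$ is $h-1$ or an ancestor of $h-1$, and the depth is at most $m$. By induction, the number of nodes is

$$1+\sum_{i=1}^{\ell}\binom{m-1+i}{m-1}=\binom{m+\ell}{m}.$$

We show by induction that the load is at most $\ell$. Let $b_1<\dots<b_\ell$ be the children of the root, with blocks $(0,b_i]$. The blocks of the proper descendants of $b_i$ contain only proper descendants of $b_i$.

The time $b_i$ thus lies in exactly $\ell-i+1$ blocks. A proper descendant of $b_i$ lies in the $\ell-i$ blocks $(0,b_j]$ with $j>i$, and in at most $i$ blocks of its own copy of $T(m-1,i)$. Both counts are at most $\ell$. Finally, take $\ell=\ell(H,m)$ and keep the nodes $0,\dots,H$. ∎

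**Proof of Theorem 3.** *Value under $\pi$.* Each $R_h$ is the sum of the nonnegative gains $F(\{s_u\}\mid\tau_{1:u-1})$ over the block of $h$. Each time $u$ lies in at most $\ell$ blocks, so $\sum_hR_h\le\ell F(\tau)$. By the tower rule,

$$L_{r^\pi}(\pi)=\mathbb E_\pi\sum_hR_h\le\ell J(\pi).$$

*Domination.* Fix a feasible trajectory $\tau^*=\{s_1^*,\dots,s_H^*\}$ with memory states $z_h^*$. Since $\pi$ has full support, each $z_h^*$ has positive probability under $\pi$. Let $\mu_h$ be the law of $\tau_{1:h}$ under $\pi$ given $z_h=z_h^*$.

Let $u=p(h)$. Since $M_h=M_u\cup\{h\}$, the event $\{z_h=z_h^*\}$ equals $\{z_u=z_u^*,\ s_h=s_h^*\}$. Given $z_u$, the state $s_h$ is independent of $\tau_{1:u}$. Consequently,

$$\text{the first }p(h)\text{ states of a sample from }\mu_h\text{ have law }\mu_{p(h)}. \tag{6}$$

We now construct random histories $X_0=\emptyset,X_1,\dots,X_H$ in order. Draw $X_h$ from $\mu_h$, conditioned on its first $p(h)$ states being $X_{p(h)}$. By (6) and induction, this is well defined and $X_h$ has law $\mu_h$. Hence

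$$X_{p(h)}\subseteq X_h,\qquad s_h^*\in X_h,\qquad\mathbb E\big[F(X_h)-F(X_{p(h)})\big]=r^\pi(z_h^*).$$

Let $Y_h=X_0\cup\dots\cup X_h$. Then $\tau^*\subseteq Y_H$ and $X_{p(h)}\subseteq Y_{h-1}$. Monotonicity and (1) give

$$F(\tau^*)\le F(Y_H)=\sum_{h=1}^HF(X_h\mid Y_{h-1})\le\sum_{h=1}^H\big(F(X_h)-F(X_{p(h)})\big).$$

Taking expectations yields $F(\tau^*)\le\sum_hr^\pi(z_h^*)$. ∎

## D Convergence of SubAC

**Proof of Theorem 4.** Every $\pi_k$ has full support. Let $r_k$ be the reward (3) for $\pi_k$ and $F_k$, with value function $V_k$. Given $z_h$, the action of $\pi_k$ is independent of $R_h$. So (4) reads

$$Q_k(z,a)=r_k(z)+\mathbb E[V_k(z_{h+1})\mid z_h=z,\ a_h=a].$$

Telescoping along a trajectory of $\sigma$, and using Theorem 3 and (2), gives

$$J_k(\sigma)-\ell J_k(\pi_k)\le L_{r_k}(\sigma)-L_{r_k}(\pi_k)=\mathbb E_\sigma\sum_{h<H}\big(Q_k(z_h,a_h)-V_k(z_h)\big).$$

Put $\widehat V_k(z)=\sum_a\pi_k(a\mid z)\widehat Q_k(z,a)$. Replacing $Q_k,V_k$ by $\widehat Q_k,\widehat V_k$ changes the right side by at most $2e_k(\sigma)$.

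Fix $(z,a)$. Hoeffding's lemma, applied to the normalizing constant of the update, gives

$$\ln\frac{\pi_{k+1}(a\mid z)}{\pi_k(a\mid z)}\ge\eta\big(\widehat Q_k(z,a)-\widehat V_k(z)\big)-\frac{\eta^2H^2}{8}.$$

The left sides sum to at most $\ln|\mathcal A|$, so

$$\sum_k\big(\widehat Q_k(z,a)-\widehat V_k(z)\big)\le\frac{\ln|\mathcal A|}{\eta}+\frac{\eta KH^2}{8}=H\sqrt{\tfrac12K\ln|\mathcal A|}.$$

The law of $(z_h,a_h)$ under $\sigma$ does not depend on $k$. Averaging over this law and summing over the $H$ steps proves the theorem. ∎

**Proof of Corollary 1.** *Change of measure.* Fix a memory state $z$ at time $h$. For each $u\in M_h$, consider the conditional probability that $s_u$ agrees with $z$, given the history before time $u$. By the first assumption it lies in an interval $[b_u,Cb_u]$ that depends on neither the history nor the policy. Multiplying over $u\in M_h$ gives

$$\Pr_\rho[z_h=z]\le C^m\Pr_{\rho'}[z_h=z]\qquad\text{for all policies }\rho,\rho'. \tag{7}$$

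*The fits.* In iteration $k$, use $n$ fresh episodes for each of the following regressions.

- For each $h\ge1$, follow $\pi_k$ and regress $R_h$ on $z_h$. Clip the result to $[0,1]$ to obtain $\widehat r_k$, and put $\widehat r_k(z_0)=0$.
- For each $h<H$ and each action $a$, follow $\pi_k$ except that $a_h=a$. Regress $\sum_{u\ge h}\widehat r_k(z_u)$ on $z_h$ to obtain $\widehat Q_k(\cdot,a)$.

Let $\|\cdot\|$ be the $L^2$ norm for the law of $z_h$ under $\pi_k$, and fix $\zeta>0$. All squared losses lie in $[0,H^2]$. By Hoeffding's inequality and a union bound, some $n=O\big(H^4\zeta^{-4}\ln(KH|\mathcal A||\mathcal G|/\delta)\big)$ suffices for the following to hold with probability $1-\delta$. Every fit $\widehat g$, with true regression function $g^*$, satisfies

$$\|\widehat g-g^*\|\le\min_{g\in\mathcal G}\|g-g^*\|+\zeta.$$

*The errors.* Put $\xi=\varepsilon_0+\zeta$. Then $\|\widehat r_k-r_k\|\le\xi$ at every time. Let $\widetilde Q(\cdot,a)$ be the regression function of a fit of the second kind. Jensen's inequality and (7) give

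$$\|\widetilde Q(\cdot,a)-Q_k(\cdot,a)\|\le HC^{m/2}\xi.$$

Two applications of the triangle inequality give

$$\|\widehat Q_k(\cdot,a)-Q_k(\cdot,a)\|\le\xi+2HC^{m/2}\xi\le3HC^{m/2}\xi.$$

By Cauchy–Schwarz and (7), $e_k(\sigma)\le3H^2\sqrt{|\mathcal A|}\,C^m\xi$ for every $\sigma$. Apply Theorem 4 with $K=\lceil2H^4\ln|\mathcal A|/\varepsilon^2\rceil$ and $\zeta=\varepsilon/(12H^2\sqrt{|\mathcal A|}\,C^m)$. ∎

## E Adversarial Rewards and Unknown Dynamics: Proof of Theorem 5

Write $S=|\mathcal V|$ and $A=|\mathcal A|$, and assume $m\le H$ without loss of generality. There are $N\le HS^m$ memory states at times $1,\dots,H$. The additive losses below are noisy and depend on the current policy, so we give the argument in full.

**Confidence sets.** Let $n_k(s,a)$ count the visits to $(s,a)$ before episode $k$, let $\widehat P_k$ be the empirical kernel, and put

$$\beta_k(s,a)=\sqrt{2S\iota/\max\{1,n_k(s,a)\}}.$$

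Let $\mathcal P_k$ be the set of kernels $P'(\cdot\mid z,a)$ on $\mathcal V$ such that

$$\|P'(\cdot\mid z,a)-\widehat P_j(\cdot\mid s,a)\|_1\le\beta_j(s,a)\qquad\text{for all }j\le k\text{ with }n_j(s,a)>0,$$

where $s$ is the current state of $z$.

The empirical distribution of $n$ samples on $S$ points has $L^1$ error at least $\beta$ with probability at most $2^Se^{-n\beta^2/2}$ (Weissman et al., 2003). A union bound over $(s,a,n)$ shows that $P\in\mathcal P_K$ with probability at least $1-1/K$. Let $\kappa$ be the last $k\le K$ with $P\in\mathcal P_k$. The event $\{k\le\kappa\}$ is determined before episode $k$.

Let $\Delta_k$ be the set of occupancy measures $q(z,a,v)$ of $M$-policies under kernels in $\mathcal P_k$, where $v$ is the next state. These sets are nested. They are convex, since the confidence constraints become convex in $q$ when multiplied by $q(z,a)$. Write $q(z)$ for the probability of reaching $z$, and $\langle q,c\rangle=\sum_zq(z)c(z)$, summing over times $1,\dots,H$.

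**The learner.** Let $q_1$ be the occupancy measure of the uniform policy under the uniform kernel. In episode $k$, proceed as follows.

1. Play the $M$-policy $\pi_k$ induced by $q_k$, acting uniformly where $q_k(z)=0$.
2. Let $U_k(z)$ be the largest probability of reaching $z$ under $\pi_k$ over kernels in $\mathcal P_k$. It is computed by backward induction.
3. Set $\widehat c_k(z_h)=(1-R_h)/U_k(z_h)$ at the visited memory states, and $\widehat c_k=0$ elsewhere.
4. Multiply each $q_k(z,a,v)$ by $\exp(-\eta\,\widehat c_k(z'))$, where $z'$ is the resulting memory state. Let $q_{k+1}$ be the projection of this vector onto $\Delta_{k+1}$ in unnormalized relative entropy.

If a step is undefined, the learner plays arbitrarily from then on. This can affect only episodes after $\kappa$.

By induction, $q_k$ is positive in every coordinate that is positive somewhere on $\Delta_k$, because the entropy has infinite slope at zero. So for $k\le\kappa$, the policy $\pi_k$ has full support at all reachable memory states, and Theorem 3 applies.

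**Reduction to additive regret.** Let $r_k$ be the reward (3) for $\pi_k$ and $F_k$, and put $c_k=1-r_k\in[0,1]$ on reachable memory states. Let $d_k$ and $q^*$ be the true occupancy measures of $\pi_k$ and of a comparator $\sigma$. By the observation on $\bar\rho$ in Appendix B, $q^*\in\Delta_k$ for $k\le\kappa$. For these $k$, inequality (2) gives

$$J_k(\sigma)-\ell J_k(\pi_k)\le\langle d_k-q^*,c_k\rangle. \tag{8}$$

**Mirror descent.** The relative entropy of $q^*$ with respect to $q_1$ is at most $H\ln(S^{m+1}A)$. Projections onto sets containing $q^*$ do not increase the relative entropy of $q^*$ with respect to the iterate. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and telescoping gives

$$\sum_{k\le\kappa}\langle q_k-q^*,\widehat c_k\rangle\le\frac{H\ln(S^{m+1}A)}{\eta}+\frac\eta2\sum_{k\le\kappa}\langle q_k,\widehat c_k^{\,2}\rangle. \tag{9}$$

**Bias and variance.** Fix $k\le\kappa$, and let $\mathbb E_k$ condition on the earlier episodes. We have $U_k\ge\max\{d_k,q_k\}$. By (3), $\mathbb E_k\widehat c_k=c_kd_k/U_k$ on reachable memory states. Therefore

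$$\mathbb E_k\langle q^*,\widehat c_k\rangle\le\langle q^*,c_k\rangle,\qquad\mathbb E_k\langle q_k,\widehat c_k^{\,2}\rangle\le N,$$

$$\langle d_k,c_k\rangle-\mathbb E_k\langle q_k,\widehat c_k\rangle=\sum_zc_k(z)\frac{d_k(z)}{U_k(z)}\big(U_k(z)-q_k(z)\big)\le\sum_z\big(U_k(z)-q_k(z)\big).$$

Let $w_k=\mathbb E_k\sum_{h<H}\beta_k(s_h,a_h)$. Couple the runs of $\pi_k$ under $P$ and under any $P'\in\mathcal P_k$ until they first differ. They differ with probability at most $w_k$. Hence $U_k(z)-q_k(z)\le2w_k$ for every $z$.

Since $\sum_{j=0}^{n-1}\max\{1,j\}^{-1/2}\le3\sqrt n$, applying Cauchy–Schwarz to the $SA$ state-action pairs at each time gives

$$\mathbb E\sum_kw_k\le3H\sqrt{2S\iota}\,\sqrt{SAK}.$$

**Conclusion.** Episodes after $\kappa$ contribute at most $K\Pr[\kappa<K]\le1$ in expectation. Combining (8), (9) and the bounds above,

$$\sum_kJ_k(\sigma)-\ell\,\mathbb E\sum_kF_k(\tau^k)\le1+\frac{H\ln(S^{m+1}A)}{\eta}+\frac{\eta NK}{2}+6NHS\sqrt{2AK\iota}.$$

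Take $\eta=\sqrt{2H\ln(S^{m+1}A)/(NK)}$. As $N\le HS^m$ and $m\le H$, the right side is $O\big(H^2S^{m+1}\sqrt{AK\iota}\big)$. ∎
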